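\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fr}{\mathrm{F}}

\title{The Worst-Case Error of the Lasso's\\ Target-Response Jacobian Is Logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target-response Jacobian $J$ of \citet{gg} predicts how a fitted
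model responds to a change in a training target, and in their
experiments it matches refits with $R^2$ close to one. We determine how
much of this accuracy can be guaranteed for the lasso. The lasso is
equivalent to a two-layer diagonal network with weight decay, which
meets their assumptions. With $N$ Gaussian training points, $p$
features, and $s$ features active on average, the worst-case value of
$1-R^2$ for a change in one target has order $\log(ep/s)/\log N$, with
both sides capped at one. The lower bound is a lasso that imitates
ridge regression. Its refits follow a shrinkage matrix almost exactly,
while its Jacobian is always a projection. About $20\log N$ features
force an error of order $1/\log N$, $N$ features force a constant
error, and polynomially many make $R^2$ arbitrarily negative. The
matching upper bound holds for every covariance matrix, penalty and
coefficient vector. It uses the entropy of the active set and needs no
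eigenvalue condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how accurate the approximation
\begin{equation}
  F(y+\Delta y)-F(y)\;\approx\;J\,\Delta y,
  \qquad J=\partial F/\partial y,
  \label{eq:approx}
\end{equation}
must be, where $F(y)$ is the vector of predictions of a model trained
on targets $y\in\R^N$. \citet{gg} call $J$ the target-response
Jacobian. They prove that sample-weight influence equals $J\diag(r)$
for canonical-link losses, with $r$ the residuals, and they test
\eqref{eq:approx} by changing one target at a time and refitting. On
tabular data they find $R^2$ of at least $0.99$. Their theory covers
infinitesimal changes only, and they list finite changes as a
limitation.

One might expect this gap to close quickly as $N$ grows. One target is
a small part of the data, and noise in the targets should keep the fit
away from points where $F$ bends sharply. We show that the gap can
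close very slowly, even for a convex learner on well-specified Gaussian
data. For the lasso with $p$ features, of which $s$ are active on
average, we prove the \emph{logarithmic law}
\begin{equation}
  \text{worst-case }\min\{1,\,1-R^2\}
  \;\asymp\;\min\Bigl\{1,\;\frac{\log(ep/s)}{\log N}\Bigr\}.
  \label{eq:law}
\end{equation}
Theorem~\ref{thm:law} gives the precise range. The upper bound holds
whenever $s\ge1$, and the lower bound extends from $p\approx20\log N$
to the proportional regime $s\asymp p\asymp N$ and to arbitrarily large
$p$. In this range, guaranteeing $R^2\ge1-\epsilon$ takes
$N=(ep/s)^{\Theta(1/\epsilon)}$ training points.

The lower bound comes from \emph{ridge imitation}. We choose the
feature covariance so that, in some directions, the $\ell_1$ penalty
acts as a polygonal approximation to a parabola. The polygon can have
exponentially many sides in the number of features, and one target
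change crosses many of them. Refits therefore follow a ridge smoother,
which has eigenvalues strictly between zero and one. The Jacobian sees
only the current side or corner, and all its eigenvalues are zero or
one.

The upper bound shows that no construction does better. Suppose that
two affine pieces of $F$ have Jacobians that differ in $k$ directions.
The pieces can then agree to within $\tau$ only on a set of Gaussian
measure about $\tau^k$. For this to happen at a typical $y$, the active
set must have entropy of order $k\log(1/\tau)$, and its entropy is
$O(s\log(ep/s))$. A change in one target corresponds to a $\tau$ that
is polynomially small in $N$. The fraction $k/s$ of unreliable
directions is therefore $O(\log(ep/s)/\log N)$.

The law carries over to held-out predictions when $p\le N/2$
(Corollary~\ref{cor:heldout}), and the upper bound has versions for
deletions and for fixed designs (Corollary~\ref{cor:deletion},
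Proposition~\ref{prop:fixed}). With polynomially many features, $J$ can
become nearly uncorrelated with the refits
(Corollary~\ref{cor:washout}). This is the failure that \citet{gg} call
direction washout when it affects influence.

\section{Related work}
\label{sec:related}

\begin{table}[t]
\centering\small
\caption{Results on how the lasso and related learners respond to small
changes.}
\label{tab:prior}
\begin{tabular}{@{}lll@{}}
\toprule
\multicolumn{3}{c}{\textbf{Panel A. Guarantees}}\\
\midrule
Source & Setting & What is controlled\\
\midrule
\citet{sb} & Stable active set & Leave-one-out fit\\
\citet{auddy} & Elastic net, isotropic features & Active-set changes, leave-one-out risk\\
\citet{lin} & Blockwise penalties, correlated features & Active-set changes, leave-one-out risk\\
\citet{bellec} & Strongly convex penalty & Leave-one-out risk\\
\textbf{Theorem~\ref{thm:law}(a)} & Lasso, any covariance & Shift in all fitted values\\
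\midrule
\multicolumn{3}{c}{\textbf{Panel B. Hard examples}}\\
\midrule
\citet{my} & Chosen design and targets & Exponentially long penalty path\\
\citet{wilson} & Targets placed at a kink & Error of approximate cross-validation\\
\textbf{Theorem~\ref{thm:law}(b)} & Gaussian design and noise & Error of $J$, of optimal order\\
\bottomrule
\end{tabular}
\end{table}

The Jacobian of the lasso is known from the study of degrees of freedom
\citep{zht,tt}. Its accuracy for finite changes has mostly been studied
through approximate leave-one-out cross-validation (Panel~A of
Table~\ref{tab:prior}). \citet{sb} give conditions under which a
deletion leaves the active set unchanged. \citet{auddy} bound the
number of features that enter or leave it, and \citet{lin} extend that
approach to correlated features and blockwise penalties. \citet{bellec}
avoids counting such features by assuming strong convexity. He also
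uses rotation invariance to study the diagonal of $J$, and we use the
same device. For a smooth learner, logistic regression with isotropic
Gaussian features, \citet{rh} obtain nearly matching upper and lower
bounds for deletions. Their rates are polynomial in $N$.

Panel~B lists hard examples. \citet{my} construct lasso paths with
$(3^p+1)/2$ segments as the penalty varies, and \citet{ls} show that
adding enough independent noise to the design makes the number
polynomial. A large number of pieces does not by itself make $J$
inaccurate. The pieces must be narrow wherever the noise is likely to
put $y$, and $J$ must change in enough directions between them.

Several ingredients of our proofs are borrowed. Approximating a conic
by a small linear programme through repeated folding is due to
\citet{bn}. For base two, the identity behind Lemma~\ref{lem:fold} is
the sawtooth expansion of the parabola used by \citet{yarotsky}, and by
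\citet{beach} in optimisation. We need a version in any base with only
two equality constraints per level. Lemma~\ref{lem:select}(i) is the
information-theoretic bound on selection bias \citep{rz}, and the
quantity $s\log(ep/s)$ also appears in the bound of \citet{bz} on the
variance of the active-set size. To our knowledge, neither half of
\eqref{eq:law} was known, nor was the stability bound of
Lemma~\ref{lem:stable}.

\section{The lasso Jacobian and the logarithmic law}
\label{sec:law}

This section fixes the learner and the score and states the main
result. Appendix~\ref{app:notation} lists the recurring symbols.

\paragraph{Setup.}
A \emph{Gaussian lasso problem} consists of a positive definite
$\Sigma\in\R^{p\times p}$, a vector $\beta^\circ\in\R^p$ and a penalty
$\lambda>0$. The rows of $X\in\R^{N\times p}$ are independent
$\Nor(0,\Sigma)$. The targets are $y=\mu+\eps$, where $\mu=X\beta^\circ$
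and $\eps\sim\Nor(0,I_N)$ is independent of $X$. The learner is
\begin{equation}
  \hat\beta(y)=\arg\min_\beta\;\frac1{2N}\|y-X\beta\|^2+\lambda\|\beta\|_1,
  \qquad F(y)=X\hat\beta(y).
\end{equation}
These are also the predictions of the smooth network
$x\mapsto\sum_iu_iw_ix_i$ trained to a global minimum with weight
decay. Its Hessian is almost surely positive definite
(Appendix~\ref{app:network}), so the hypotheses of \citet{gg} hold.

We use the following facts \citep{tt,tib}, which hold for almost every
$X$. For every $y$ the solution is unique, and the columns indexed by
its support $S=S(y)$ are linearly independent. With $J(y)$ the
orthogonal projection onto their span,
\begin{equation}
  F(y)=J(y)\,y-N\lambda X_S(X_S^\top X_S)^{-1}\operatorname{sign}(\hat\beta_S).
  \label{eq:affine}
\end{equation}
The sign vector $\chi(y)=\operatorname{sign}\hat\beta(y)\in\{-1,0,1\}^p$
is locally constant outside a null set of $y$, so $J(y)$ is the
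Jacobian of $F$ almost everywhere. The residual $y-F(y)$ is the
projection of $y$ onto a convex set. Hence
\begin{equation}
  \|F(y')-F(y)\|^2\le\langle y'-y,\;F(y')-F(y)\rangle,
  \label{eq:firm}
\end{equation}
and in particular $F$ is $1$-Lipschitz. We write $J=J(y)$ and
\[
  s=\E|S(y)|,\qquad \Lambda=s\log(ep/s)\;\ge\;s.
\]
The letters $c$ and $C$ denote positive absolute constants.

\begin{definition}[Score]
\label{def:score}
A perturbation is $\Delta y=\delta e_j$, where $j$ is uniform on
$\{1,\dots,N\}$, $\delta$ has any symmetric law with
$N^{-1/8}\le|\delta|\le N^{1/8}$, and both are independent of each
other and of the data. With $\Delta F=F(y+\Delta y)-F(y)$,
\begin{equation}
  R^2=1-\frac{\E\|\Delta F-J\Delta y\|^2}{\E\|\Delta F\|^2}.
  \label{eq:r2}
\end{equation}
\end{definition}

The training points are exchangeable, and $\Delta F$ has mean zero
because negating $(X,\eps,\delta)$ negates it. So \eqref{eq:r2} is the
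per-prediction $R^2$ of \citet{gg} at any one training input, with the
expectations also taken over the training set. Since $J$ is a
projection,
\begin{equation}
  \E\|J\Delta y\|^2=s\,\E[\delta^2]/N.
  \label{eq:size}
\end{equation}

\begin{theorem}[Logarithmic law]
\label{thm:law}
The following hold for all $N$ above an absolute constant and every law
of $\delta$ allowed by Definition~\ref{def:score}.
\begin{enumerate}
\item[(a)] Every Gaussian lasso problem with $s\ge1$ satisfies
\[
  \min\{1,\,1-R^2\}\le C\,\frac{\log(ep/s)}{\log N}.
\]
\item[(b)] Let $p$ and $s_0$ be positive integers with
$s_0\le\min\{N,p\}/10$ and $s_0\log(p/s_0)\ge4\log N$. Some Gaussian
lasso problem with $p$ features has $s\ge s_0$ and
\[
  1-R^2\ge c\,\min\Bigl\{1,\;\frac{\log(ep/s_0)}{\log N}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Section~\ref{sec:lower} proves (b) and Section~\ref{sec:upper} proves (a).
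\end{proof}

The bound in (a) decreases with $s$, so the two parts determine the
order of the worst case over problems with $s\ge s_0$. For
$s_0=\lceil2\log N\rceil$ and $p=10s_0$, that order is $1/\log N$,
although $N$ is exponential in $p$. It is again $1/\log N$ for $p=N$
and $s_0=\lfloor N/10\rfloor$. For $p=N$ and $s_0=5$ it is constant.

\section{Ridge imitation}
\label{sec:lower}

We build a small linear programme whose value is nearly a parabola,
turn it into a lasso, and compare that lasso with ridge regression.

\begin{lemma}[Folding]
\label{lem:fold}
Let $b\ge2$ and $L\ge1$ be integers and let $q(t)=(t-\frac12)^2$. For
nonnegative variables $\gamma_{l,a}$ with $1\le l\le L$ and
$0\le a\le b$, put $t_l=\sum_a(a/b)\gamma_{l,a}$ and impose
\begin{equation}
  \sum_a\gamma_{l,a}=1\quad(l\le L),
  \qquad
  t_{l+1}=\sum_{a\ \mathrm{odd}}\gamma_{l,a}\quad(l<L).
  \label{eq:fold}
\end{equation}
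These $2L-1$ equations are linearly independent. Let $\omega(t)$ be the
minimum of $\sum_{l,a}b^{-2(l-1)}q(a/b)\gamma_{l,a}$ subject to them and
to $t_1=t$. Then $\omega$ is finite exactly on $[0,1]$, where
$\omega-q$ takes values in an interval of length $b^{-2L}/4$.
\end{lemma}

\begin{proof}
Given the earlier levels, $\gamma_{l,0}$ and $\gamma_{l,b}$ can set
$\sum_a\gamma_{l,a}$ and $t_l$ to arbitrary real values. This gives
independence.

For feasible $\gamma$, define $t_{L+1}$ by the second formula in
\eqref{eq:fold}. Let $a$ and $a'$ be independent draws from the
distribution $\gamma_{l,\cdot}$. Integers of different parity differ by
at least one, so
\[
  \operatorname{Var}(a)=\tfrac12\E(a-a')^2\ge t_{l+1}(1-t_{l+1})
  =\tfrac14-q(t_{l+1}),
\]
with equality if $\gamma_{l,\cdot}$ is supported on two adjacent
integers. Also $\E\,q(a/b)=q(t_l)+b^{-2}\operatorname{Var}(a)$. The sum
over levels telescopes, and the cost is at least
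\[
  q(t_1)-b^{-2L}q(t_{L+1})+\tfrac14\sum_{l=1}^Lb^{-2l}.
\]
For any $t_1\in[0,1]$ we can choose adjacent supports level by level,
which gives equality. Finally, $0\le q(t_{L+1})\le\frac14$.
\end{proof}

Now consider any linear programme in $p$ variables with feasible set
$\Gamma=\{\gamma\ge0:B\gamma=d\}$ and cost vector $\pi\ge0$. Assume that
$B\in\R^{m\times p}$ has full row rank and that its row space contains
the all-ones vector $\mathbf 1$. Fix $\gamma^\circ\in\Gamma$ and
$A\in\R^{k\times p}$ with $k+m\le N$, and put
\[
  \Omega(\eta)=\min\{\pi^\top\gamma:\gamma\in\Gamma,\ A(\gamma-\gamma^\circ)=\eta\},
\]
with value $+\infty$ if there is no such $\gamma$. Let $Z_1,Z_2,Z_3$ be
independent standard Gaussian matrices with $N$ rows and $k$, $m$ and
$p$ columns. For $u\in\R^N$, let $G(u)=Z_1\eta+Z_2\zeta$, where
$(\eta,\zeta)$ minimises
\begin{equation}
  \tfrac12\|u-Z_1\eta-Z_2\zeta\|^2+\Omega(\eta).
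  \label{eq:limit}
\end{equation}
This objective is almost surely strictly convex. For $n\ge1$ define a
lasso problem by
\begin{equation}
  X_n=\bigl(Z_1A+n^2Z_2B+n^{-1}Z_3\bigr)\diag(n\mathbf 1+\pi)^{-1},
  \quad
  \beta^\circ_n=\diag(n\mathbf 1+\pi)\gamma^\circ,
  \quad
  \lambda=1/N.
  \label{eq:design}
\end{equation}
Its rows are independent centred Gaussian vectors with a common
covariance, which $Z_3$ makes positive definite. Write
$G_n(u)=F_n(\mu_n+u)-\mu_n$ for its centred fit and $s_n$ for its mean
support size. Let $T_n$ be the $N\times N$ matrix with columns
$(G_n(\eps+\delta e_j)-G_n(\eps))/\delta$, and define $T$ in the same
way from $G$. For problem $n$,
\begin{equation}
  N\,\E\|\Delta F\|^2=\E\bigl[\delta^2\|T_n\|_\Fr^2\bigr],
  \qquad
  N\,\E\|\Delta F-J\Delta y\|^2=\E\bigl[\delta^2\|T_n-J\|_\Fr^2\bigr].
  \label{eq:frob}
\end{equation}
Let $\Pi_2$ and $\Pi_Z$ be the projections onto the column spaces of
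$Z_2$ and $[Z_1\ Z_2]$.

\begin{lemma}[Linear programmes as lassos]
\label{lem:embed}
Almost surely, $G_n(u)\to G(u)$ for every $u$ as $n\to\infty$. Moreover
$T_n\to T$ boundedly, $\|T\|_\Fr^2\le k+m$, and
\[
  s_n\;\to\;\E\langle\eps,G(\eps)-G(0)\rangle\;\ge\;m.
\]
\end{lemma}

\begin{proof}
\emph{Step 1 (change of variables).} Put
$\beta=\diag(n\mathbf 1+\pi)\gamma$, $\eta=A(\gamma-\gamma^\circ)$ and
$\zeta=n^2B(\gamma-\gamma^\circ)$. Write $\mathbf 1=B^\top w$, and let
$\gamma^-$ be the negative part of $\gamma$. Since
$\|\gamma\|_1=\mathbf 1^\top\gamma+2\|\gamma^-\|_1$, the lasso objective
at targets $\mu_n+u$, multiplied by $N$, equals $n\|\gamma^\circ\|_1$ plus
\[
  \Phi_n(\gamma)=\tfrac12\bigl\|u-Z_1\eta-Z_2\zeta-n^{-1}Z_3(\gamma-\gamma^\circ)\bigr\|^2
  +\pi^\top|\gamma|+2n\|\gamma^-\|_1+n^{-1}w^\top\zeta.
\]

\emph{Step 2 (limit).} Comparison with $\gamma^\circ$ shows that the
minimiser satisfies
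$n\|\gamma\|_1\le n\|\gamma^\circ\|_1+\Phi_n(\gamma^\circ)$, and
$\Phi_n(\gamma^\circ)$ does not depend on $n$. So $\gamma$ and $\eta$
stay bounded. Because $Z_2$ is injective,
$\Phi_n(\gamma)\le\Phi_n(\gamma^\circ)$ then forces $\zeta$ to stay
bounded and $\gamma^-\to0$. Every limit point $(\gamma,\zeta)$ of the
minimisers therefore has $\gamma\in\Gamma$, and the value
\[
  \Phi(\gamma,\zeta)=\tfrac12\|u-Z_1A(\gamma-\gamma^\circ)-Z_2\zeta\|^2+\pi^\top\gamma
\]
is at most $\limsup_n\min\Phi_n$. Conversely, for any
$(\gamma',\zeta')\in\Gamma\times\R^m$ and a right inverse $B^+$ of $B$,
we have $\Phi_n(\gamma'+n^{-2}B^+\zeta')\to\Phi(\gamma',\zeta')$. So
every limit point minimises $\Phi$, and hence gives the minimiser of
\eqref{eq:limit}. This proves $G_n(u)\to G(u)$.

\emph{Step 3 (consequences).} The columns of $T_n$ have norm at most
one, so $T_n\to T$ boundedly. The map $G$ inherits \eqref{eq:firm} and
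depends on $u$ only through $\Pi_Zu$. Thus
$\|T\|_\Fr^2\le\sum_j\|\Pi_Ze_j\|^2=k+m$. Gaussian integration by parts
gives $s_n=\E\tr J=\E\langle\eps,G_n(\eps)-G_n(0)\rangle$, and the
integrand is dominated by $\|\eps\|^2$. This gives the limit of $s_n$.
Optimality in $\zeta$ gives $\Pi_2G(u)=\Pi_2u$. By \eqref{eq:firm},
$\langle\eps,G(\eps)-G(0)\rangle\ge\|\Pi_2\eps\|^2$, whose mean is $m$.
\end{proof}

\begin{lemma}[Ridge imitation]
\label{lem:ridge}
Let $\nu\ge1$. Suppose that $\Omega$ is finite exactly on $[-2,2]^k$,
where $\Omega(\eta)-\frac12\nu N\|\eta\|^2$ takes values in an interval
of length $\ell$. Put $W=(I-\Pi_2)Z_1$ and
\[
  K=\Pi_2+W(W^\top W+\nu NI)^{-1}W^\top.
\]
Then $\|G(u)-Ku\|\le\sqrt{2\ell}$ whenever $\|u\|\le2\sqrt N$. For large
$N$, it follows that
\begin{equation}
  \|T-K\|_\Fr\le2\sqrt{2\ell}\,N^{5/8}
  \qquad\text{whenever }\|\eps\|\le\tfrac32\sqrt N.
  \label{eq:TK}
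\end{equation}
\end{lemma}

\begin{proof}
Replace $\Omega$ in \eqref{eq:limit} by $\frac12\nu N\|\eta\|^2$. The
resulting ridge problem has fit $Ku$. Comparison with zero shows that
its minimiser has $\|\eta\|\le\|u\|/\sqrt N\le2$, so it lies in the
cube. The minimiser of \eqref{eq:limit} is therefore within $\ell$ of
optimal for the ridge objective. That objective is quadratic, and its
excess over the minimum is at least half the squared distance between
the two fits. This proves the first claim. Applying it at $\eps$ and
$\eps+\delta e_j$ bounds each column of $T-K$ by
$2\sqrt{2\ell}/|\delta|$.
\end{proof}

We need two standard matrix facts. For $k\le N'$, the singular values
of an $N'\times k$ standard Gaussian matrix are within $\sqrt k+t$ of
$\sqrt{N'}$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}. The
Frobenius distance between two symmetric matrices is at least the
Euclidean distance between their sorted eigenvalues \citep{hw}.

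\begin{proof}[Proof of Theorem~\ref{thm:law}(b)]
\emph{Step 1 (parameters).} Set
\[
  b=\Bigl\lfloor\frac p{2s_0}\Bigr\rfloor-1,\qquad
  L=\Bigl\lceil\frac{2\log N}{\log b}\Bigr\rceil,\qquad
  k=\Bigl\lceil\frac{s_0+1}L\Bigr\rceil.
\]
Since $p/s_0\ge10$, we have $b\ge\sqrt{p/s_0}$. The hypothesis
$s_0\log(p/s_0)\ge4\log N$ then gives $L\le s_0$, so $s_0<Lk\le2s_0$.

Take $k$ disjoint copies of the programme in Lemma~\ref{lem:fold} and
multiply the costs by $8N$. There are $kL(b+1)\le p$ variables, and we
duplicate variables until there are exactly $p$. There are $m=(2L-1)k$
equations, so $m>s_0$ and $k+m=2Lk\le0.4N$. The normalisation equations
put $\mathbf 1$ in the row space. Let $A\gamma$ list the values $4t_1$
of the copies, and let $\gamma^\circ$ have $t_1=\frac12$ in every copy.
Because $b^L\ge N^2$, Lemma~\ref{lem:ridge} applies with $\nu=1$ and
$\ell=2k/N^3$.

\emph{Step 2 (no projection is close to $T$).} The matrix $W$ has the
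singular values of an $(N-m)\times k$ standard Gaussian matrix, with
$N-m\ge0.6N$ and $k\le0.2N$. With probability at least $1-e^{-cN}$,
they lie in $[\sqrt N/4,\,2\sqrt N]$ and $\|\eps\|\le\frac32\sqrt N$.
This event does not depend on $\delta$. On it, $K$ has $k$ eigenvalues
in $[\frac1{17},\frac45]$, so its Frobenius distance from every
orthogonal projection is at least $\sqrt k/17$. By \eqref{eq:TK},
$\|T-K\|_\Fr\le4\sqrt k\,N^{-7/8}$. For large $N$, the distance from
$T$ to every orthogonal projection is thus at least $\sqrt k/18$.

\emph{Step 3 (score).} In every problem $n$, the Jacobian is an
orthogonal projection. Lemma~\ref{lem:embed} and Step~2 give
\[
  \liminf_n\E\bigl[\delta^2\|T_n-J\|_\Fr^2\bigr]\ge\frac{k\,\E[\delta^2]}{2\cdot18^2},
  \qquad
  \lim_n\E\bigl[\delta^2\|T_n\|_\Fr^2\bigr]\le2Lk\,\E[\delta^2].
\]
By \eqref{eq:frob}, all large $n$ have $1-R^2\ge1/(1300L)$. They also
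have $s_n>s_0$. Finally $L\le1+4\log N/\log(p/s_0)$ and
$\log(p/s_0)\ge\frac23\log(ep/s_0)$, which gives the stated bound.
\end{proof}

\begin{remark}[Nature of the failure]
Step~2 applies to almost all training sets, so the error does not come
from a rare event. On those training sets one matrix, $K$, predicts the
limiting refit shifts with relative error $O(N^{-7/8})$. A good linear
predictor therefore exists, but differentiation does not find it.
Higher-order expansions in the targets do no better, because all higher
derivatives of $F$ vanish almost everywhere.
\end{remark}

\section{The entropy bound}
\label{sec:upper}

Throughout this section $s\ge1$. The first two lemmas use only that
$\eps$ is standard Gaussian and independent of $X$, so they also hold
for a fixed design of full column rank and any mean $\mu$. Write
$\mathsf H$ for Shannon entropy.

\begin{lemma}[Selection]
\label{lem:select}
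\begin{enumerate}
\item[(i)] Let $\xi$ be a random variable with finitely many values,
possibly dependent on $(X,\eps)$. If functions $\phi_a$ satisfy
$\E_\eps e^{\phi_a(X,\eps)}\le1$ for every value $a$, then
$\E\phi_\xi(X,\eps)\le\mathsf H(\xi)$.
\item[(ii)] If a random vector $y'$ has $\E|S(y')|\le2s$, then
$\mathsf H(\chi(y'))\le2\Lambda$.
\item[(iii)] $\E\|J\eps\|^2\le10\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $P(a)=\Pr(\xi=a)$. Then
$\E[P(\xi)e^{\phi_\xi}]\le\sum_aP(a)\E e^{\phi_a}\le1$, and Jensen's
inequality gives the claim. For (ii), a sign that is nonzero with
probability $x$ has entropy at most $x\log(2e/x)$. This function is
concave and increasing on $[0,2]$, so the $p$ signs have total entropy
at most $2s\log(ep/s)$. For (iii), apply (i) and (ii) with
$\xi=\chi(y)$ and $\phi=\frac14\|\Pi\eps\|^2-\frac12\tr(\Pi)\log2$,
where $\Pi$ is the projection determined by the sign vector. This gives
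$\E\|J\eps\|^2\le8\Lambda+2s\log2$.
\end{proof}

The next lemma is the main step. It turns a crude bound on the
linearisation error into a bound on the change in $J$.

\begin{lemma}[Stability of the Jacobian]
\label{lem:stable}
Let $y'$ be a random vector, coupled to $(X,y)$ in any way, such that
$\E|S(y')|\le2s$ and, for some $\tau>0$,
\[
  \E\bigl\|F(y')-F(y)-J(y')(y'-y)\bigr\|^2\le\tau^2\Lambda.
\]
Then $\E\|J(y')-J(y)\|_\Fr^2\le9\Lambda/\log(1+\tau^{-2})$.
\end{lemma}

\begin{proof}
Let $\xi=(\chi(y),\chi(y'))$, so that $\mathsf H(\xi)\le4\Lambda$, and
let $D=J(y')-J(y)$. By \eqref{eq:affine}, the vector in the hypothesis
equals $D\eps+w$, where $D$ and $w$ are determined by $X$ and $\xi$.
For fixed symmetric $D$ and fixed $w$, diagonalising $D$ and
integrating each coordinate gives
\[
  \E_\eps\exp\Bigl(-\frac{\|D\eps+w\|^2}{2\tau^2}\Bigr)
  \le\det(I+\tau^{-2}D^2)^{-1/2}.
\]
Lemma~\ref{lem:select}(i) therefore yields
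\[
  \tfrac12\E\log\det(I+\tau^{-2}D^2)
  \le\mathsf H(\xi)+\frac{\E\|D\eps+w\|^2}{2\tau^2}\le\tfrac92\Lambda.
\]
The eigenvalues of $D^2$ lie in $[0,1]$, and on that interval
$\log(1+\tau^{-2}x)\ge x\log(1+\tau^{-2})$ by concavity.
\end{proof}

For an orthogonal matrix $Q$, the data $(QX,Qy)$ have the same law and
the same lasso coefficients as $(X,y)$. Taking $Q$ uniformly at random
shows that, in all the mean squared norms we need, $e_j$ may be replaced
by a uniform unit vector $v$ independent of the data.

\begin{lemma}[A random direction]
\label{lem:direction}
For $N$ above an absolute constant and $|t|\le N^{1/8}$,
\[
  \E|S(y+tv)|\le2s,
  \qquad
  N\,\E\|J(y+tv)v\|^2\le s+2N^{-1/8}\Lambda.
\]
\end{lemma}

\begin{proof}
Let $g\sim\Nor(0,I/N)$. Its direction is uniform and independent of its
norm, and $\E\|g\|^{2i}\ge1$ for every integer $i\ge0$. Expand the
exponentials below in power series. Odd terms vanish and even terms are
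nonnegative, so replacing $v$ by $g$ can only increase the expectations.
For any matrix $M$ and vector $u$, this gives
\begin{equation}
  \E_ve^{\langle u,v\rangle}\le e^{\|u\|^2/(2N)},
  \qquad
  N\,\E_v\bigl[\|Mv\|^2e^{\langle u,v\rangle}\bigr]
  \le\Bigl(\|M\|_\Fr^2+\frac{\|Mu\|^2}N\Bigr)e^{\|u\|^2/(2N)}.
  \label{eq:sphere}
\end{equation}
By Gaussian and chi-squared tail bounds, the event
$\|\eps+tv\|^2>N+N^{5/8}$ has probability at most $N^{-2}$ for large
$N$. Both random quantities in the lemma are at most $N$, so this event
contributes at most $1/N$ to each expectation.

On its complement, use the identity
$\E\phi(\eps+tv,v)=\E[\phi(\eps,v)e^{t\langle\eps,v\rangle-t^2/2}]$,
and then \eqref{eq:sphere} with $u=t\eps$ and $M=J$. When
$\|\eps\|^2\le N+N^{5/8}$, the resulting factor
$\exp\{\frac12t^2(\|\eps\|^2/N-1)\}$ is at most $1+N^{-1/8}$. By
Lemma~\ref{lem:select}(iii), the two expectations are at most
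\[
  (1+N^{-1/8})s+1/N
  \qquad\text{and}\qquad
  (1+N^{-1/8})(s+10N^{-3/4}\Lambda)+1/N.
\]
The claims follow from $1\le s\le\Lambda$.
\end{proof}

\begin{proposition}[Uniform error bound]
\label{prop:uniform}
For $N$ above an absolute constant, every $j$ and $0<t_0\le N^{1/8}$,
\[
  \E\sup_{0\le t\le t_0}\bigl\|F(y+te_j)-F(y)-tJe_j\bigr\|^2
  \le\frac{37\,t_0^2\,\Lambda}{N\log N}.
\]
The same bound holds for the supremum over $-t_0\le t\le0$.
\end{proposition}

\begin{proof}
\emph{Step 1 (integration along the line).} Replace $e_j$ by $v$, which
also shows that the two signs are equivalent. Almost surely
$F(y+tv)-F(y)=\int_0^tJ(y+t'v)v\,dt'$ for all $t$. By Cauchy--Schwarz,
the left side is at most $t_0^2\mathcal E/N$, where
\[
  \mathcal E=\frac N{t_0}\int_0^{t_0}\E\|(J(y+tv)-J)v\|^2\,dt.
\]
Expand the square, and use Lemma~\ref{lem:direction} and
$N\,\E\|Jv\|^2=s$. This gives
\begin{equation}
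  \mathcal E\le2s+2N^{-1/8}\Lambda
  -\frac{2N}{t_0}\,\E\langle F(y+t_0v)-F(y),\,Jv\rangle.
  \label{eq:expand}
\end{equation}

\emph{Step 2 (the cross term).} Fix the data and apply the divergence
theorem on the unit ball to the Lipschitz field
$w\mapsto J\,(F(y+t_0w)-F(y))$. Let $w$ be uniform in the ball,
$y'=y+t_0w$ and $J'=J(y')$. The result is
\[
  \frac N{t_0}\,\E_v\langle F(y+t_0v)-F(y),\,Jv\rangle=\E_w\tr(JJ').
\]
Both matrices are projections, so
$\tr J-\tr(JJ')=\|(J-J')J\|_\Fr^2\le\|J-J'\|_\Fr^2$. With
\eqref{eq:expand},
\begin{equation}
  \mathcal E\le2N^{-1/8}\Lambda+2\,\E\|J'-J\|_\Fr^2.
  \label{eq:reduce}
\end{equation}

\emph{Step 3 (stability).} We can write $y'=y+tv$ with $t\in[0,t_0]$
independent of $v$ and the data. Lemma~\ref{lem:direction} gives
$\E|S(y')|\le2s$. It also bounds both $\E\|J'(y'-y)\|^2$ and, after
integration along the line, $\E\|F(y')-F(y)\|^2$ by $3t_0^2\Lambda/N$.
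For large $N$ we have $12t_0^2/N\le N^{-1/2}$, so Lemma~\ref{lem:stable}
applies with $\tau^2=N^{-1/2}$. It gives
$\E\|J'-J\|_\Fr^2\le18\Lambda/\log N$. By \eqref{eq:reduce},
$\mathcal E\le37\Lambda/\log N$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(a)]
Put $x=37\log(ep/s)/\log N$. Condition on $\delta$ and apply
Proposition~\ref{prop:uniform} with $t_0=|\delta|$. By \eqref{eq:size},
$\E\|\Delta F-J\Delta y\|^2\le x\,\E\|J\Delta y\|^2$. If $x\le\frac14$,
the triangle inequality in $L^2$ gives
$\E\|\Delta F\|^2\ge\frac14\E\|J\Delta y\|^2$, so $1-R^2\le4x$. If
$x>\frac14$, then $\min\{1,1-R^2\}\le4x$ holds trivially.
\end{proof}

\section{Implications for $J$ and influence}
\label{sec:implications}

The first consequence concerns the regime in which the law saturates.
Following \citet{gg}, let $\rho$ be the correlation between predicted
and refit shifts and let $\alpha$ be the ratio of their standard
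deviations. Both shifts have mean zero here, so
$R^2=2\rho\alpha-\alpha^2$.

\begin{corollary}[Washout of $J$]
\label{cor:washout}
For every integer $k\ge1$ and all sufficiently large $N$, some Gaussian
lasso problem with $p=(4N^2+1)^k$ features has
\[
  |\rho|\le3k^{-1/4}
  \qquad\text{and}\qquad
  R^2\le5-\tfrac12\sqrt k.
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:design} with one variable $\gamma_g$ for each point $g$
of the grid of spacing $N^{-2}$ in $[-2,2]^k$, and the single equation
$\sum_g\gamma_g=1$. Let $A\gamma=\sum_g\gamma_gg$, let $\gamma^\circ$ be
the unit mass at zero, and let $\pi_g=\frac12\nu N\|g\|^2$ with
$\nu=\sqrt k$. Jensen's inequality and unbiased random rounding to the
grid show that Lemma~\ref{lem:ridge} applies with $\ell=\nu k/(8N^3)$.

Put $\kappa=1/(1+\sqrt k)$ and $K_0=\Pi_2+\kappa(\Pi_Z-\Pi_2)$, and let
$N\to\infty$ with $k$ fixed. Since $W^\top W/N\to I$ in probability,
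Lemma~\ref{lem:ridge} shows that $\sup_\delta\|T-K_0\|_\Fr$ and
$\langle\eps,G(\eps)-G(0)\rangle-\eps^\top K_0\eps$ tend to zero in
probability. The first is bounded, and the second is dominated by
$\|\Pi_Z\eps\|^2$, which is chi-squared with $k+1$ degrees of freedom.
By Lemma~\ref{lem:embed}, we can choose $n=n(N)$ so that
\[
  \E\bigl[\delta^2\|T_n-K_0\|_\Fr^2\bigr]=o(\E[\delta^2]),
  \qquad
  s_n\to\tr K_0=1+k\kappa\ge\sqrt k.
\]
Now $1\le\|K_0\|_\Fr^2\le2$ and
$0\le\E\tr(K_0J)\le1+\kappa s_n\le2+o(1)$. By \eqref{eq:size} and
\eqref{eq:frob}, it follows that $\alpha^2\ge\frac12\sqrt k-o(1)$,
$\rho\alpha\le2+o(1)$ and $|\rho|\le2k^{-1/4}+o(1)$.
\end{proof}

The second consequence concerns influence. Its column for point $j$ is
$r_jJe_j$ \citep{gg}, and $\E\|Je_j\|^2=s/N$. Deleting the point moves
the fit along that same vector $Je_j$, up to the logarithmic error.

\begin{corollary}[Deletions]
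\label{cor:deletion}
Let $F^{(j)}$ be the predictions at all training inputs after the loss
of point $j$ is given weight zero, and let $\tilde r_j=y_j-F^{(j)}_j$.
Under the conditions of Proposition~\ref{prop:uniform},
\[
  \E\Bigl[\bigl\|F^{(j)}-F(y)+\tilde r_jJe_j\bigr\|^2\,
  \mathbf 1\{|\tilde r_j|\le t_0\}\Bigr]
  \le74\,t_0^2\,\frac sN\,\frac{\log(ep/s)}{\log N}.
\]
\end{corollary}

\begin{proof}
If $y_j$ is replaced by $F^{(j)}_j$, the leave-one-out solution has zero
loss at point $j$, so it minimises the full objective. This is the
leaving-one-out argument of \citet{cw}, and it gives
$F^{(j)}=F(y-\tilde r_je_j)$. Apply Proposition~\ref{prop:uniform} for
both signs.
\end{proof}

The last two results change the evaluation point and the design.

\begin{corollary}[Held-out predictions]
\label{cor:heldout}
For $p\le N/2$, both parts of Theorem~\ref{thm:law} hold, with other
constants, when $R^2$ is computed for the prediction at an independent
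input $z\sim\Nor(0,\Sigma)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:heldout}.
\end{proof}

\begin{proposition}[Fixed designs]
\label{prop:fixed}
Let $X$ be any fixed matrix of full column rank, let
$y\sim\Nor(\mu,I_N)$ for any $\mu$, and let $h$ be the largest diagonal
entry of $X(X^\top X)^{-1}X^\top$. Suppose that $s\ge1$,
$h\le1/(16\log N)$ and $|\delta|\le1$. For $N$ above an absolute
constant,
\[
  \min\{1,\,1-R^2\}\le C\,\frac{\log(ep/s)}{\log(1/h)}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{Limitations}
\label{sec:limitations}

The law describes a worst case, and it does not conflict with the high
scores that \citet{gg} measure. Our examples have ill-conditioned
covariances, unstandardised features and strong signals. They are
obtained for large $n$ in \eqref{eq:design}, and we have not determined
the smallest condition number that suffices. The constants are not
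optimised, so the upper bound identifies a rate and gives no numerical
certificate at practical sample sizes. It averages over training sets
and relies on Gaussian noise and a piecewise affine response, so it
does not cover tanh networks. We claim no lower bound outside the range
of Theorem~\ref{thm:law}(b), and no held-out guarantee for $p>N/2$.

\appendix

\section{Notation}
\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Where\\
\midrule
$N$, $p$ & Numbers of training points and features & Sec.~\ref{sec:law}\\
$F$, $J$ & Fitted values and their Jacobian in the targets & Sec.~\ref{sec:law}\\
$S$, $\chi$ & Support and sign vector of the lasso solution & Sec.~\ref{sec:law}\\
$s$, $\Lambda$ & Mean support size, and $s\log(ep/s)$ & Sec.~\ref{sec:law}\\
$b$, $L$, $k$, $m$ & Base, levels, ridge directions and equations & Sec.~\ref{sec:lower}\\
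$G$, $T$, $K$ & Limiting fit, its finite differences, and the ridge smoother & Sec.~\ref{sec:lower}\\
$v$ & Uniform unit vector in $\R^N$ & Sec.~\ref{sec:upper}\\
\bottomrule
\end{tabular}
\end{center}

\section{The lasso as a smooth network}
\label{app:network}

With $\odot$ the entrywise product, consider the polynomial objective
\[
  \frac1{2N}\|y-X(u\odot w)\|^2+\frac\lambda2\bigl(\|u\|^2+\|w\|^2\bigr).
\]
Since $u_i^2+w_i^2\ge2|u_iw_i|$, its global minimisers are the pairs
with $u\odot w=\hat\beta$ and $|u_i|=|w_i|$ \citep[see][]{hoff}. Put
$g=X^\top(y-F(y))/N$. At such a pair, the second derivative in the
direction $(\dot u,\dot w)$ is
\[
  \frac1N\|X(\dot u\odot w+u\odot\dot w)\|^2
  +\sum_i\bigl(\lambda\dot u_i^2+\lambda\dot w_i^2-2g_i\dot u_i\dot w_i\bigr).
\]
Optimality gives $g_i=\lambda\chi_i$ on $S$ and $|g_i|\le\lambda$
elsewhere. The inequality is almost surely strict. Indeed, for each
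fixed sign vector, \eqref{eq:affine} expresses the residual through
$X_S$ and $y$ alone. Equality would confine column $i$ to a null set,
and $(X,y)$ has a density.

Every term is thus nonnegative. If the total is zero, then
$\dot u_i=\dot w_i=0$ off $S$ and $\dot w_i=\chi_i\dot u_i$ on $S$. The
vector multiplied by $X$ then has entries $2\chi_iu_i\dot u_i$ on $S$
and zero elsewhere. Since $X_S$ is injective, $\dot u=\dot w=0$. The
Hessian is therefore positive definite. Global minimisers can be chosen
continuously near $y$, so they form the stationary branch that defines
the target-response Jacobian.

\section{Held-out predictions}
\label{app:heldout}

\begin{proof}[Proof of Corollary~\ref{cor:heldout}]
Each of $\Delta F$ and $\Delta F-J\Delta y$ has the form $Xa$, with
$\|Xa\|\le2|\delta|$. The corresponding quantity at $z$ is $z^\top a$,
whose mean square over $z$ is $\|\Sigma^{1/2}a\|^2$. The matrix
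$Z=X\Sigma^{-1/2}$ is standard Gaussian. Outside an event of
probability $e^{-cN}$, its singular values lie in
$[\sqrt N/5,\,2\sqrt N]$.

On the exceptional event, use
$\|\Sigma^{1/2}a\|^2\le4\delta^2\tr[(Z^\top Z)^{-1}]$. The trace is a
sum of $p$ inverse chi-squared variables with $N-p+1$ degrees of
freedom, so its $L^2$ norm is at most $p/(N-p-3)\le2$. By
Cauchy--Schwarz,
\[
  \tfrac14\E\|Xa\|^2-e^{-cN}\E[\delta^2]
  \;\le\;N\,\E(z^\top a)^2\;\le\;25\,\E\|Xa\|^2+e^{-cN}\E[\delta^2].
\]
Both parts of Theorem~\ref{thm:law} were proved by bounding the
numerator and denominator of \eqref{eq:r2} separately. Each of those
bounds is at least $c\,\E[\delta^2]/(N\log N)$, so the exponential
terms change only the constants.
\end{proof}

\section{Fixed designs}
\label{app:fixed}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
\emph{Step 1 (smoothing).} Let $g$ be an independent standard Gaussian
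vector, and put $y_\varphi=\mu+\eps\cos\varphi+g\sin\varphi$. Each
$y_\varphi$ has the law of $y$, and its derivative $\dot y_\varphi$ is
standard Gaussian and independent of it. Choose $\theta\in(0,\pi/2)$
with $\sin\theta=h^{1/4}$, and set $y'=y_\theta$. Integration over
$\varphi$ gives $\E\|F(y')-F(y)\|^2\le\theta^2s$. We also have
$y'-y=(1-\cos\theta)(y'-\mu)+\dot y_\theta\sin\theta$, so
Lemma~\ref{lem:select}(iii) gives
$\E\|J(y')(y'-y)\|^2\le11\sqrt h\,\Lambda$. Lemma~\ref{lem:stable}
applies with $\tau^2=27\sqrt h$. For $\bar J(y)=\E_gJ(y')$, Jensen's
inequality then gives
\begin{equation}
  \sum_j\E\|(J-\bar J)(y)e_j\|^2\le C\Lambda/\log(1/h).
  \label{eq:f1}
\end{equation}

\emph{Step 2 (the smoothed Jacobian varies slowly).} Let $\Pi$ project
onto the column space of $X$. Both $J$ and $\bar J$ depend on $y$ only
through $\Pi y$. Differentiating the Gaussian convolution gives
$\partial_j\bar J(y)=\cot\theta\;\E_g[J(y')\langle g,\Pi e_j\rangle]$.
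By Cauchy--Schwarz,
$\|\partial_j\bar J(y)e_j\|^2\le\sqrt h\,\E_g\|J(y')e_j\|^2\le1$, and so
\begin{equation}
  \sum_j\E\|\partial_j\bar J(y)e_j\|^2\le\sqrt h\,s.
  \label{eq:f2}
\end{equation}

\emph{Step 3 (moving one target).} Let $|t|\le1$. Under a shift of the
mean by $t\Pi e_j$, the log-likelihood ratio has law $\Nor(a/2,a)$ with
$a\le h$. It exceeds one with probability at most
$e^{-1/(8h)}\le N^{-2}$. Any $[0,1]$-valued function $\phi$ of $\Pi y$
therefore satisfies $\E\phi(y+te_j)\le e\,\E\phi(y)+N^{-2}$. Apply this
to the squared norms in \eqref{eq:f1} and \eqref{eq:f2}, and write
\[
  J(y+te_j)-J(y)=(J-\bar J)(y+te_j)
  +\int_0^t\partial_j\bar J(y+t'e_j)\,dt'-(J-\bar J)(y).
\]
Since $1/N\le h$, we obtain
\[
  \sum_j\E\|(J(y+te_j)-J(y))e_j\|^2
  \le C\Bigl(\frac\Lambda{\log(1/h)}+\sqrt h\,s+\frac1N\Bigr)
  \le\frac{C'\Lambda}{\log(1/h)}
\]
for an absolute constant $C'$. Integrating $t$ from $0$ to $\delta$
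gives $\E\|\Delta F-J\Delta y\|^2\le x\,\E\|J\Delta y\|^2$ with
$x=C'\log(ep/s)/\log(1/h)$. The triangle inequality completes the
argument, as in the proof of Theorem~\ref{thm:law}(a).
\end{proof}

\end{document}
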